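# A Local Routing Rule with Waiting Gives Constant Sequential Price of Anarchy in Metric Transportation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transportation game of Fotakis, Gourvès, and Monnot, $n$ players choose among $m$ buses that take them to a common destination. The known inefficiency bounds concern buses that follow prescribed permutations, and they grow with $n$ or $n/m$. We ask how the buses should be routed instead. We consider metric instances and local rules: a bus knows only its own passengers, and it may impose waiting times, which are added to their costs.

We give a deterministic local rule under which the sequential game has one subgame perfect outcome, the same for every order of play. This outcome is within a constant factor of the optimum without waiting for the total distance, the maximum cost, and the sum of costs, all at once. In the simultaneous game, pure Nash equilibria exist, and each is within a constant factor for the first two functions. For the third, the Price of Stability is constant, while the Price of Anarchy is $O(\min\{m,1+n/m\})$ and is not constant. The rule solves an NP-hard subproblem, but a polynomial-time variant keeps the guarantees for the first two functions.

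**Keywords:** Transportation, Coordination mechanisms, Sequential games, Price of Anarchy, Price of Stability

## 1. Introduction

Consider a fleet of shuttles that collects travelers around a city and brings them to the airport. Each traveler books the shuttle that suits her best, and each driver plans a route for the bookings he has received. Nobody assigns travelers to shuttles, so several vehicles may end up driving through the same streets. The operator can, however, decide in advance how a driver turns bookings into a route.

Fotakis et al. [1] modeled this situation as a *transportation game*, in which a player pays the distance that she rides. They studied the total distance $D$ driven by the buses and the largest cost $E$ of a player. The loss due to selfishness is measured by the *Price of Anarchy* (PoA) [2] and the *Price of Stability* (PoS) [3], which compare the worst and the best Nash equilibrium (NE) with an optimum.

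Da Silva et al. [4] added the sum $U$ of the players' costs. Following Paes Leme et al. [5], they also let the players move one at a time. The corresponding measures for subgame perfect equilibria (SPE) are the *Sequential Price of Anarchy* (SPoA) and the *Sequential Price of Stability* (SPoS).

In both papers, each bus visits its passengers in the order of a permutation given as input. Even in metric instances, all four measures are then $\Omega(n/m)$ for all three functions, and a pure NE need not exist. Both papers propose studying other ways of computing routes. The underlying question is whether the inefficiency comes from letting passengers choose or from the way buses respond to their choices.

This is a question about *coordination mechanisms* [6], in which each resource applies a policy based only on its own users. Policies that delay users or rank them by identifiers are standard in machine scheduling [7, 8]. The closest such model that we know is scheduling with setup times [9], where jobs of one type share an overhead, much as passengers at one leaf of a star share a detour. In a general metric, passengers share distance at many scales at once. Routing without communication has also been studied for non-strategic requests and several depots, using fixed partitions of the space [10].

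### 1.1. Main Contributions

We introduce the *timetable rule*. It uses waiting times, the index of the bus, the number of buses, and the indices of the passengers. A bus needs no information about players who did not choose it. For metric instances, we prove the following.

- For every order of play, all SPEs have the same outcome, which is also an NE of the simultaneous game (Theorem 3.3).
- This outcome is within an absolute constant of the optimum for $D$, $E$, and $U$ (Theorems 4.4–4.6).
- Every pure NE is within an absolute constant for $D$ and $E$. More precisely, player $i$ pays $O(d(i,t)+D^*/m)$, where $d(i,t)$ is her distance to the destination and $D^*$ is the optimal total distance.

Our costs include waiting, whereas the optimum has no waiting and uses the best possible routes. Table 1 summarizes the bounds.

| Function | Routing | PoA | PoS | SPoA | SPoS |
|---|---|---|---|---|---|
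| $D$ | permutations [1, 4] | $n$ | $n$ | $n$ | $n$ |
| | **timetable** (Thm. 4.4) | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $E$ | permutations [1, 4] | $2\lceil n/m\rceil-1$ | $\Theta(n/m)$ | $2n-1$ | $\Omega(n/m)$ |
| | **timetable** (Thm. 4.5) | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $U$ | permutations [4] | $\Theta(n/m)$ | $\Theta(n/m)$ | $2n-1$ | $\Omega(n/m)$ |
| | **timetable** (Thms. 4.6, 5.2) | $O(\min\{m,1+n/m\})$ | $O(1)$ | $O(1)$ | $O(1)$ |

*Table 1. Inefficiency in metric instances. The permutation rows are worst cases over the given permutations. The timetable rule uses waiting.*

Waiting cannot be avoided for $D$ in the simultaneous game (Proposition 4.3). The one non-constant entry cannot be made constant for our rule (Proposition 5.1), so under this rule sequential play is strictly better than simultaneous play. Our constants are at most $2\cdot10^4$, and we have not optimized them. The rule solves orienteering problems exactly, which is NP-hard. A polynomial-time variant, the *sweep rule*, has a unique NE and the same guarantees for $D$ and $E$.

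The main difficulty is geometric. A central planner can cut one short tour into $m$ pieces [11], but a bus never sees that tour. It must recognize a good group of passengers from inside the group, without leaving behind people for whom other buses would drive the same road again. We use a depth-first search with halving radii. Lemma 4.1 shows that groups formed in this way overlap by only a constant factor in total, in every metric space.

Three ingredients have clear precedents. The summation over scales in Lemma 4.1 is in the spirit of quantitative rectifiability [12, 13, 14], although our proof is elementary and uses no result from that theory. Geometric phases with greedy coverage come from minimum latency algorithms [15, 16, 17]. Our analysis of sequential play follows the top-coalition idea [18] and the observation in [5] that sequential cost sharing can reproduce a greedy algorithm.

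## 2. Model and Notation

### 2.1. Simultaneous Transportation Game

An instance consists of players $N=\{1,\dots,n\}$, buses $M=\{1,\dots,m\}$ with $m\ge2$, a destination $t$, and a symmetric distance $d$ on $N\cup\{t\}$ that satisfies the triangle inequality. Players may share a location. We assume $d(i,t)>0$ for all $i$, since players already at $t$ can be given cost zero and ignored. An *outcome* $\sigma$ assigns a bus $\sigma_i$ to each player $i$.

**Definition 2.1.** A *local routing rule* specifies an algorithm for each bus $j$. Its input is $m$, the set $S$ of players who chose $j$, and the distances within $S\cup\{t\}$. Its output is a pick-up order for $S$ and a waiting time $w_i\ge0$ for each $i\in S$. The route follows that order and ends at $t$. The cost $c_i(\sigma)$ is $w_i$ plus the length of the route from $i$ to $t$.

The permutation model of [1, 4] is the case of a fixed order and no waiting. As in those papers, a route is measured from its first passenger. We write $D(\sigma)$ for the total length of the routes, and
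$$E(\sigma)=\max_{i\in N}c_i(\sigma),\qquad U(\sigma)=\sum_{i\in N}c_i(\sigma).$$

For $f\in\{D,E,U\}$, let $f^*$ be the minimum of $f$ over all assignments and all pick-up orders, with no waiting. An outcome is an NE if no player can lower her cost by changing buses alone. It is a *strong* NE if no set of players can all lower their costs by changing buses together. In an instance, $\mathrm{PoA}(f)$ and $\mathrm{PoS}(f)$ are the largest and smallest values of $f(\sigma)/f^*$ over pure NEs. For a class of instances we take suprema.

Let $L$ be the length of a shortest closed walk through $N\cup\{t\}$. The routes of any solution form a spanning tree, and the length of a route is at most the cost of its first passenger. Hence
$$2d(i,t)\le L\le2D^*,\qquad D^*\le mE^*,\qquad D^*\le U^*. \tag{1}$$
Also, $\max_i d(i,t)\le E^*$ and $\sum_i d(i,t)\le U^*$.

The following example shows that computing better routes is not enough.

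**Example 2.1.** There are $m$ stops, at distance $1$ from $t$ and $2$ from each other, with $m$ players at each stop. Suppose that all buses use the same algorithm, and that a passenger's cost depends only on her stop and on the set of stops her bus visits. For instance, each bus may follow a shortest route, breaking ties by a fixed order of the stops.

Let every bus receive one player from each stop. A player who switches buses keeps her cost, so this is an NE. It has $D=m(2m-1)$, $E\ge2m-1$, and $U\ge m^3$. Sending one bus to each stop gives $m$, $1$, and $m^2$, respectively. All three ratios are at least $m=\sqrt n$.

### 2.2. Sequential Transportation Games

In the sequential game, the players choose their buses in an arbitrary fixed order, which need not be the order of their indices. Each player sees all earlier choices, and her strategy specifies a bus for each possible history. A strategy profile is an SPE if, after every history, the prescribed choice minimizes the mover's cost given the strategies of the later players. An SPE exists by backward induction. The ratios $\mathrm{SPoA}(f)$ and $\mathrm{SPoS}(f)$ are defined as above, using outcomes of SPEs.

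### 2.3. The Timetable Rule

The rule uses two procedures. Each takes a set $X$ of players and a radius $r$, and selects a subset of $X$. For a set $A$ of players, let $\mathrm{mst}(A)$ be the weight of a minimum spanning tree of $A\cup\{t\}$.

**The sweep.** Start with an empty list $A$ and call $\mathrm{Visit}(t,r)$.

> $\mathrm{Visit}(x,\rho)$: while some unlisted player of $X$ is at distance at most $\rho$ from $x$, repeat the following steps.
>
> 1. Let $y$ be such a player of smallest index, and append $y$ to $A$.
> 2. If $\mathrm{mst}(A)\ge610r$, stop the entire sweep.
> 3. Call $\mathrm{Visit}(y,\rho/2)$.

The sweep is *full* if it stops in step 2. In step 1, we call $x$ the *parent* of $y$ and $\rho(y)=\rho/2$ the *radius* of $y$. The distance from $y$ to her parent is at most $2\rho(y)\le r$.

The last player adds at most $r$ to the spanning tree, so $\mathrm{mst}(A)<611r$. Doubling the tree gives a closed walk through $A\cup\{t\}$ of length at most $1222r$. A sweep that is not full lists every player of $X$ within distance $r$ of $t$.

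**The express selection.** Call $A\subseteq X$ *feasible* if some closed walk of length at most $2r$ visits $A\cup\{t\}$. Select the feasible set that maximizes
$$v(A)=|A|+\sum_{i\in A}2^{-i}.$$
Distinct sets have distinct values, and the selected set has maximum cardinality among feasible sets.

**Lemma 2.1.** *Fix $r$, and let $X'\subseteq X$.*

*(a) If $X'$ contains the first $h$ players listed by the sweep of $X$, then the sweep of $X'$ begins with the same $h$ players.*

*(b) For either procedure, if $X'$ contains the selection from $X$, then the result on $X'$ is the same as on $X$.*

*Proof.* Each test of the loop either finds no candidate or chooses the candidate of smallest index. Restricting the input to $X'$ changes neither answer, as long as the chosen candidate lies in $X'$. The stopping condition depends only on the list. Induction on the steps proves both claims for the sweep. For the express selection, feasibility and value do not depend on the input set, so the unique maximizer remains the maximizer. ∎

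**Definition 2.2 (Timetable rule).** Bus $j$ goes through *phases* $k\in\mathbb Z$ in increasing order. In phase $k$ it forms two *trips* from its passengers not yet served.

1. The *sweep trip* serves the players listed by a sweep of radius $2^k$. Each of them is assigned the cost
$$\Big(2496+\frac jm\Big)2^k.$$
2. The *express trip* then serves the express selection $A$ of radius $2^k$. Each player of $A$ is assigned the cost
$$\Big(2499+\frac{j-1}{m}+\frac1{m(1+v(A))}\Big)2^k.$$

The route follows the closed walks of the trips from the last to the first, with shortcuts. A player's waiting time is her assigned cost minus the distance she rides. The *sweep rule* is the same rule without express trips.

Phases with $2^k<\min_i d(i,t)$ are empty, and everyone is served once $2^k\ge\sum_i d(i,t)$. In particular, the sweep rule runs in polynomial time. The waiting times are nonnegative, because a player served in phase $k$ rides at most $\sum_{\ell\le k}1224\cdot2^\ell=2448\cdot2^k$. Her cost is at most $2500\cdot2^k$.

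There is also a literal reading of the timetable. Suppose that all players are ready at time zero and that each bus makes its trips as round trips from $t$ at unit speed. The sweep trip of phase $k$ has at least $1246\cdot2^k$ time units available, and the express trip has at least $2\cdot2^k$. So the bus can return at exactly the assigned times, and each player's cost is her arrival time at $t$.

We order the trips of all buses by phase. Within a phase, the sweep trips of buses $1,\dots,m$ come first, followed by the express trips of buses $1,\dots,m$. The formulas above ensure that *a later trip has a strictly larger cost, whichever sets are served*.

## 3. Equilibria of the Timetable Rule

Unless stated otherwise, the results of this section hold for both rules.

Given an outcome and a trip $\tau$, let the *pool* $P_\tau$ be the set of players, on any bus, who are served by $\tau$ or by a later trip. Call the outcome *orderly* if every sweep trip $\tau$ produces the same list as a sweep of $P_\tau$ with the same radius. In an orderly outcome, the sweeps behave as if they could see all remaining players.

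**Lemma 3.1.** *Every pure NE is orderly.*

*Proof.* Let $\tau$ be a sweep trip of bus $j$, and let $S$ be the set of passengers of $j$. The input of $\tau$ is $P_\tau\cap S$. If the sweep of $P_\tau$ lists only players of $S$, then Lemma 2.1(b) gives the claim.

Otherwise, let $i$ be the first player it lists outside $S$. She is currently served after $\tau$. Suppose that she switches to $j$. If a trip before $\tau$ serves her, she gains. If not, Lemma 2.1(b), applied trip by trip, shows that the earlier trips of $j$ are unchanged. The input of $\tau$ is then $(P_\tau\cap S)\cup\{i\}$. By Lemma 2.1(a), $\tau$ serves her, and again she gains. This contradicts the equilibrium condition. ∎

We next define the *greedy outcome* $\sigma^\circ$. Start with all of $N$ and go through the trips in order. Each trip $\tau$ applies its procedure to the set $P^\circ_\tau$ of all remaining players and removes its selection $A^\circ_\tau$. These players are assigned to the bus of $\tau$. Let $c_i^\circ$ be the cost that Definition 2.2 assigns to $i\in A^\circ_\tau$ when $\tau$ serves $A^\circ_\tau$. A player *complies* if she chooses her bus in $\sigma^\circ$.

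Partition the players into *blocks* $G_1,G_2,\dots$, following the order of the trips. A sweep trip contributes one singleton block for each listed player, in list order. A nonempty express trip contributes its whole selection as one block.

**Lemma 3.2.** *Consider an outcome in which all players of $G_1,\dots,G_{b-1}$ comply. If all players of $G_b$ comply, then each $i\in G_b$ pays $c_i^\circ$. Otherwise, each $i\in G_b$ pays strictly more than $c_i^\circ$.*

*Proof.* Let $G_b$ belong to trip $\tau$. By induction, every earlier trip $\tau'$ serves exactly $A^\circ_{\tau'}$: its input lies between $A^\circ_{\tau'}$ and $P^\circ_{\tau'}$, so Lemma 2.1(b) applies. Hence no player of $G_b$ is served before $\tau$, and the input of $\tau$ is contained in $P^\circ_\tau$.

Suppose that $\tau$ is a sweep trip and $G_b=\{i\}$. If $i$ complies, then $\tau$ serves her by Lemma 2.1(a), and its cost does not depend on its list. If she does not comply, a later trip serves her.

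Suppose that $\tau$ is an express trip. If all of $G_b$ complies, then $\tau$ serves exactly $G_b$. Otherwise it serves a different feasible subset of $P^\circ_\tau$, which has smaller value. Its cost is then strictly larger, and later trips cost still more. ∎

**Theorem 3.3.** *For every order of play, every SPE has outcome $\sigma^\circ$. In the simultaneous game, $\sigma^\circ$ is the unique strong NE. Under the sweep rule, it is the only NE, even among mixed strategies.*

*Proof.* Fix an order of play and an SPE. Call a history *$b$-compliant* if every player of $G_1\cup\dots\cup G_b$ who has already moved has complied. We prove by induction on $b$ that, from any $b$-compliant history, the SPE leads to an outcome in which all these players comply. The case $b=0$ is trivial.

For $b\ge1$, use backward induction on the length of the history. Complete histories need no argument. At any other $b$-compliant history, it suffices to show that the move of the next player $i$ keeps the history $b$-compliant. This is clear if $i$ lies in a block after $G_b$. It follows from the statement for $b-1$ if she lies in a block before $G_b$.

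So let $i\in G_b$. If she complies, then the backward induction hypothesis and Lemma 3.2 give her cost $c_i^\circ$. If she does not, the history is still $(b-1)$-compliant. All earlier blocks therefore comply, and she pays more than $c_i^\circ$. Hence she complies. Applying the statement for the last block to the empty history proves the first claim.

If some players deviate from $\sigma^\circ$, a deviator in the earliest affected block loses, by Lemma 3.2. Thus $\sigma^\circ$ is a strong NE. In any other outcome, take the earliest block with a player who does not comply. All such players in that block gain by complying together, so the outcome is not a strong NE.

Under the sweep rule, all blocks are singletons. If the players of earlier blocks comply with probability one, then complying is the unique best response of the next player. Induction proves the last claim. ∎

Consequently, all pure NEs and all outcomes of SPEs are orderly.

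## 4. Inefficiency of Equilibria

### 4.1. Full Sweeps in Metric Instances

A full sweep of radius $r$ has a spanning tree of weight at least $610r$. Different sweeps may run along the same parts of an optimal tour, so these weights cannot simply be added and compared with $L$. The next lemma controls the overlap.

**Lemma 4.1.** *For $a=1,\dots,q$, let $A_a$ be produced by a full sweep of $X_a\subseteq N$ whose radius $r_a$ is an integer power of two. Suppose that $X_{a+1}\subseteq X_a\setminus A_a$ for all $a<q$. Then $r_1+\dots+r_q\le L$.*

*Proof.* Put $R=\sum_a r_a$. Call a listed player *finished* if her call to Visit returned before her sweep stopped, and *unfinished* otherwise. Throughout the proof, $\rho$ ranges over the finitely many radii of listed players. Let $Y_\rho$ be the set of finished players of radius $\rho$. Let $O_\rho$ consist of $t$ and the unfinished players of radius $\rho$.

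The unfinished players of sweep $a$ are its last player and her ancestors other than $t$. Their radii are distinct and sum to less than $r_a$. The distinct values of $\rho$ sum to less than $\max_a r_a$. Therefore
$$\sum_\rho\rho\,|O_\rho|\le2R. \tag{2}$$

We also have
$$d(y,y')>\rho\qquad\text{for distinct }y,y'\in Y_\rho. \tag{3}$$
To see this, suppose that $y$ was listed first, in sweep $a$. Players listed during her call have radius smaller than $\rho$. So $y'$ was an unlisted member of $X_a$ when that call returned, and the loop condition gives (3).

Call $y\in Y_\rho$ *sparse* if the closed ball of radius $3\rho$ around $y$ contains no element of $O_\rho$ and fewer than $112$ elements of $Y_\rho$. Call every other listed player, finished or not, *dense*. We bound the contributions of the two kinds separately.

**Step 1: dense players.** We show that
$$\sum_{y\text{ dense}}\rho(y)\le24L+113R. \tag{4}$$

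The map $x\mapsto(d(x,u))_{u\in N\cup\{t\}}$ into $\mathbb R^{n+1}$, with the maximum norm, preserves distances. Join consecutive points of a shortest closed walk by line segments. This gives a connected curve $\gamma$ of length $L$ through all players and $t$.

For $\delta>0$, define
$$h(\delta)=\inf\sum_{C\in\mathcal C}\operatorname{diam}C,$$
where $\mathcal C$ ranges over the finite covers of $\gamma$ by subsets of diameter at most $\delta$. The function $h$ is nonincreasing. Cutting $\gamma$ into short arcs shows that $0\le h\le L$. The idea is that dense players of radius $\rho$ force $h$ to drop near scale $\rho$.

Fix $\rho$. Choose a maximal set $Z'$ of dense players of $Y_\rho$ that are more than $6\rho$ from each other and from $O_\rho$. Put $Z=Z'\cup O_\rho$, and let $Y'_\rho$ be the set of players of $Y_\rho$ within distance $6\rho$ of $Z$. By maximality, $Y'_\rho$ contains all dense players of $Y_\rho$.

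The balls of radius $3\rho$ around the points of $Z'$ are disjoint and avoid $O_\rho$. Since their centers are dense, each contains at least $112$ players of $Y'_\rho$. Thus
$$|Z|\le|O_\rho|+|Y'_\rho|/112. \tag{5}$$

We claim that
$$\tfrac14\rho\,|Y'_\rho|\le h(\rho/4)-h(16\rho)+14\rho\,|O_\rho|. \tag{6}$$
This is immediate if $|Y'_\rho|\le1$, because $t\in O_\rho$. Otherwise, take any finite cover $\mathcal C$ of $\gamma$ by subsets of diameter at most $\rho/4$. For $y\in Y'_\rho$, let $\mathcal C_y$ consist of the members of $\mathcal C$ that meet the closed ball of radius $3\rho/8$ around $y$. These families are disjoint by (3), since $\frac38+\frac14+\frac38=1$.

The curve $\gamma$ is connected and contains a point farther than $\rho$ from $y$. So the distance from $y$ takes every value in $[0,3\rho/8]$ on $\gamma$. On a set $C$, its values lie in an interval of length $\operatorname{diam}C$. It follows that
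$$\sum_{C\in\mathcal C_y}\operatorname{diam}C\ge3\rho/8.$$

Assign each $y\in Y'_\rho$ to a point of $Z$ within distance $6\rho$. For each $z\in Z$, merge into one set all members of the families $\mathcal C_y$ with $y$ assigned to $z$. The merged set lies within distance $6\rho+3\rho/8+\rho/4<7\rho$ of $z$, so its diameter is at most $14\rho$. The resulting cover is admissible for $h(16\rho)$. Using (5),
$$h(16\rho)\le\sum_{C\in\mathcal C}\operatorname{diam}C-\tfrac38\rho|Y'_\rho|+14\rho|Z|
\le\sum_{C\in\mathcal C}\operatorname{diam}C-\tfrac14\rho|Y'_\rho|+14\rho|O_\rho|.$$
Taking the infimum over $\mathcal C$ proves (6).

Each difference $h(\rho/4)-h(16\rho)$ is a sum of six consecutive terms $h(2^\ell)-h(2^{\ell+1})$. These terms are nonnegative and have total at most $L$, and each is used for at most six values of $\rho$. Summing (6) and applying (2) gives
$$\sum_\rho\rho|Y'_\rho|\le24L+112R.$$
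The radii of the unfinished players add at most $R$, which proves (4).

**Step 2: sparse players.** Traverse a shortest closed walk starting at $t$, and let $\varphi(y)$ be the distance traveled when $y$ is first visited. Then $d(y,y')\le|\varphi(y)-\varphi(y')|$.

For a sparse player $y$, put
$$I_y=[\varphi(y),\,\varphi(y)+\rho(y)].$$
This interval lies in $[0,L]$, because $L-\varphi(y)\ge d(y,t)>3\rho(y)$. Let $J_a$ be the union of the intervals of the sparse players in $A_a$, and let $|J_a|$ be its total length. We show that
$$\sum_a|J_a|\le112L. \tag{7}$$

Fix a point $x$ that lies in some $J_a$. For each such $a$, choose a sparse $y_a\in A_a$ with $x\in I_{y_a}$. Let $y$ be a chosen player of largest radius, and put $\rho=\rho(y)$. All the values $\varphi(y_a)$ lie in $[x-\rho,x]$, so $d(y,y_a)\le\rho$.

Starting at $y_a$, follow parents until reaching either $t$ or a player of radius $\rho$, possibly $y_a$ herself. Radii double at each step between players, so this path has length less than $2(\rho/2+\rho/4+\cdots)=2\rho$. Its endpoint is therefore within $3\rho$ of $y$.

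Since $y$ is sparse, the endpoint is not in $O_\rho$. It is thus a player of $Y_\rho\cap A_a$. Different sweeps give different endpoints, and fewer than $112$ players of $Y_\rho$ are within $3\rho$ of $y$. Hence $x$ lies in fewer than $112$ of the sets $J_a$, which proves (7).

**Step 3: connecting each sweep.** Build a graph on $A_a\cup\{t\}$ as follows. Join every dense player to her parent, at cost at most twice her radius.

For each connected component $I$ of $J_a$, consider the sparse players $y\in A_a$ with $I_y\subseteq I$. Join them in the order of $\varphi$, at total cost at most $|I|$. Then join one of largest radius to her parent. This edge costs at most $2|I|$, because her interval is contained in $I$.

Every player is now connected to $t$ or to a player of strictly larger radius. So the graph is connected, and
$$\mathrm{mst}(A_a)\le3|J_a|+2\sum_{y\in A_a\text{ dense}}\rho(y).$$
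All the sweeps are full. Summing over $a$ and using (4) and (7), we obtain
$$610R\le336L+2(24L+113R)=384L+226R.$$
Thus $R\le L$. ∎

**Corollary 4.2.** *In an orderly outcome of either rule, the radii of the full sweep trips sum to at most $L$. Moreover, every player $i$ is served in a phase $k_i$ with*
$$2^{k_i}\le2\max\{d(i,t),\,L/m\}.$$

*Proof.* The pools of the full sweep trips satisfy the hypothesis of Lemma 4.1, which gives the first claim.

Let $k$ be the smallest integer with $2^k>\max\{d(i,t),L/m\}$. Since $m2^k>L$, some sweep trip of phase $k$ is not full. That trip serves every player in its pool within distance $2^k$ of $t$. Hence $k_i\le k$. ∎

### 4.2. Function D with Metric Instances

We first observe that the instance used in [4] for the lower bound on $D$ applies to every rule without waiting.

**Proposition 4.3.** *For every local rule without waiting, $\mathrm{PoS}(D)\ge n$ on metric instances with $n=m$.*

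*Proof.* Place all players at distance $1$ from $t$ and at distance $\varepsilon\in(0,1)$ from each other. If two players share a bus, then some bus is empty. The first passenger of the shared bus pays at least $1+\varepsilon$ and gains by moving to the empty one. So the NEs are exactly the outcomes with one player per bus, and they have $D=n$. Since $D^*\le1+(n-1)\varepsilon$, the result follows as $\varepsilon\to0$. ∎

**Theorem 4.4.** *For metric instances, under the timetable rule or the sweep rule, $\mathrm{PoA}(D)\le10^4$ and $\mathrm{SPoA}(D)\le10^4$.*

*Proof.* By Section 3, it suffices to consider an orderly outcome $\sigma$. By Corollary 4.2, the radii of its full sweep trips sum to at most $L$.

After a sweep trip of phase $k$ that is not full, no remaining player is within distance $2^k$ of $t$. All later trips of that phase, of either kind, are then empty. So each phase has at most one nonempty sweep trip that is not full.

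By (1), Corollary 4.2, and $m\ge2$, every nonempty phase satisfies $2^k\le L$. The radii of the nonempty sweep trips that are not full therefore sum to at most $2L$.

An express trip is nonempty only if all sweep trips of its phase are full. Charging it to the sweep trip of the same bus shows that the radii of the nonempty express trips sum to at most $L$.

A route is no longer than the closed walks from which it is built. Hence
$$D(\sigma)\le1222(L+2L)+2L=3668L\le7336D^*.\qquad∎$$

### 4.3. Function E with Metric Instances

For $E$, we obtain a guarantee for each individual player.

**Theorem 4.5.** *For metric instances, under the timetable rule or the sweep rule, every pure NE and every SPE outcome $\sigma$ satisfies*
$$c_i(\sigma)\le10^4\max\{d(i,t),\,D^*/m\}\qquad\text{for all }i\in N.$$
*In particular, $\mathrm{PoA}(E)\le10^4$ and $\mathrm{SPoA}(E)\le10^4$.*

*Proof.* The outcome is orderly, and $c_i(\sigma)\le2500\cdot2^{k_i}$. Corollary 4.2 and $L\le2D^*$ give the inequality. Both terms in the maximum are at most $E^*$. ∎

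### 4.4. Function U with Metric Instances

The express trips are needed only for $U$. Fix a solution that attains $U^*$, with costs $c_i^*$. For an outcome $\sigma$ in which player $i$ is served in phase $k_i$, define
$$u_k=|\{i:k_i>k\}|,\qquad u_k^*=|\{i:c_i^*>2^k\}|,\qquad Q=\sum_{k\in\mathbb Z}2^ku_k.$$
Summing the geometric series for each player gives $Q=\sum_i2^{k_i}<\infty$, as well as
$$U(\sigma)\le2500Q,\qquad\sum_{k\in\mathbb Z}2^ku_k^*\le2U^*. \tag{8}$$

The players with $c_i^*\le2^k$ lie on final segments of the $m$ optimal routes, each of length at most $2^k$. They are therefore covered by $m$ closed walks through $t$, each of length at most $2^{k+1}$.

**Theorem 4.6.** *For metric instances under the timetable rule, $U(\sigma^\circ)\le2\cdot10^4\,U^*$. Hence $\mathrm{SPoA}(U)$ and $\mathrm{PoS}(U)$ are at most $2\cdot10^4$.*

*Proof.* In $\sigma^\circ$, each express trip selects from all remaining players. Suppose that $p$ players remain before an express trip of phase $k$. At least $p-u_k^*$ of them lie on the $m$ closed walks above, so the trip serves at least $(p-u_k^*)/m$ players. The number $p'$ remaining afterwards satisfies
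$$p'-u_k^*\le\Big(1-\frac1m\Big)(p-u_k^*).$$

At most $u_{k-1}$ players remain before the first express trip of the phase. After all $m$ of them,
$$u_k\le u_k^*+\Big(1-\frac1m\Big)^m u_{k-1}\le u_k^*+\frac{u_{k-1}}e.$$
Multiplying by $2^k$ and summing over $k$ gives $Q\le2U^*+(2/e)Q$, by (8). Thus $Q\le8U^*$ and $U(\sigma^\circ)\le2\cdot10^4\,U^*$. The bounds on the two ratios follow from Theorem 3.3. ∎

## 5. Function U in Simultaneous Games

A large group may deserve an early express trip although none of its members can obtain that trip by moving alone. In the sequential game, the first member to move knows that the others will follow. In the simultaneous game, the group can remain stuck.

**Proposition 5.1.** *For every $m\ge2$, there is a metric instance with $m$ buses in which the timetable rule has $\mathrm{PoA}(U)\ge m$.*

*Proof.* All stops are at distance $1$ from $t$ and $2$ from each other. In phase $k\ge0$, a sweep becomes full at $610\cdot2^k$ stops, and an express trip can visit $2^k$ stops. Earlier phases are empty.

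Let $K=\lfloor\log_2m\rfloor$. There are $2^K-1$ *crowded* stops with $W\ge2$ players each, and all these players choose bus $1$. The other players are *lone*: each has her own stop and a smaller index than all crowded players.

Go through the trips of phases $0,\dots,K-1$ in order, skipping the express trips of bus $1$. Create and allot lone players in increasing order of index, $610\cdot2^k$ for each sweep trip and $2^k$ for each express trip of phase $k$. Each lone player chooses the bus of her allotted trip. The number of lone players depends only on $m$.

Each of these trips serves exactly its allotted players, since they have the smallest indices in its input. The express trip of bus $1$ in phase $k<K$ serves $2^k$ crowded stops.

A lone player who switches buses cannot enter an earlier trip. Such a trip is filled by players with smaller indices or by crowded stops. A crowded player who switches is alone at her stop on the new bus and has its largest index, so she is not served before phase $K$. The outcome is therefore an NE.

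The last express trip of bus $1$ contributes at least $2499\cdot4^{K-1}W$ to $U$. On the other hand, we can give each crowded stop its own bus and pick up the lone players first. This shows that $U^*\le2^KW+C_m$, where $C_m$ is independent of $W$. As $W\to\infty$, the resulting lower bound on the ratio tends to $2499\cdot2^K/4>m$. ∎

The dependence on $m$ in this example is tight up to a constant.

**Theorem 5.2.** *For metric instances under the timetable rule,*
$$\mathrm{PoA}(U)\le10^4\min\{m,\,1+n/m\}.$$

*Proof.* Let $\sigma$ be a pure NE. Summing the bound of Theorem 4.5 and using (1) gives
$$U(\sigma)\le10^4\Big(\sum_i d(i,t)+\frac nmD^*\Big)\le10^4\Big(1+\frac nm\Big)U^*.$$

For the other bound, let $\mu=\lceil\log_2m\rceil$. The players with $c_i^*\le2^{k-\mu}$ lie on a single closed walk through $t$ of length at most $m2^{k-\mu+1}\le2^{k+1}$. In phase $k$, each express trip could serve all remaining passengers of its bus in this set. Since it maximizes cardinality, it leaves behind no more passengers than its bus has outside the set.

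Summing over the buses gives $u_k\le u^*_{k-\mu}$. By (8), $Q\le2^\mu\cdot2U^*\le4mU^*$, and so $U(\sigma)\le10^4\,mU^*$. ∎

## 6. Conclusion and Future Work

In metric transportation games, the inefficiency found in [1, 4] can largely be removed while leaving passengers free to choose and buses unable to communicate. One local rule with waiting makes every SPE a constant-factor approximation for $D$, $E$, and $U$. It does the same for every pure NE with respect to $D$ and $E$.

Three questions remain open. First, we do not know whether another local rule has constant $\mathrm{PoA}(U)$ in the simultaneous game. Second, Proposition 4.3 shows that waiting is necessary for $D$ in that game, but we have not shown that it is necessary for $E$ or $U$. Third, it would be useful to obtain the sequential guarantee for $U$ in polynomial time. Replacing the express selection by an approximation algorithm does not immediately work, because Lemmas 2.1 and 3.2 rely on its exact optimality.

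## References

[1] D. Fotakis, L. Gourvès, J. Monnot, Selfish transportation games, SOFSEM 2017.

[2] E. Koutsoupias, C. Papadimitriou, Worst-case equilibria, STACS 1999.

[3] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden, The price of stability for network design with fair cost allocation, SIAM J. Comput. 38 (2008).

[4] F. J. M. da Silva, F. K. Miyazawa, I. V. F. Romero, R. C. S. Schouery, Tight bounds for the price of anarchy and stability in sequential transportation games, arXiv preprint, 2020.

[5] R. Paes Leme, V. Syrgkanis, É. Tardos, The curse of simultaneity, ITCS 2012.

[6] G. Christodoulou, E. Koutsoupias, A. Nanavati, Coordination mechanisms, Theoret. Comput. Sci. 410 (2009).

[7] I. Caragiannis, Efficient coordination mechanisms for unrelated machine scheduling, Algorithmica 66 (2013).

[8] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, N. Olver, Inner product spaces for MinSum coordination mechanisms, STOC 2011.

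[9] L. Gourvès, J. Monnot, O. A. Telelis, Selfish scheduling with setup times, WINE 2009.

[10] D. Hwang, P. Jaillet, Z. Zhou, Distributed multi-depot routing without communications, arXiv:1412.2123.

[11] G. N. Frederickson, M. S. Hecht, C. E. Kim, Approximation algorithms for some routing problems, SIAM J. Comput. 7 (1978).

[12] P. W. Jones, Rectifiable sets and the traveling salesman problem, Invent. Math. 102 (1990).

[13] G. David, S. Semmes, Analysis of and on Uniformly Rectifiable Sets, American Mathematical Society, 1993.

[14] M. Badger, S. McCurdy, Subsets of rectifiable curves in Banach spaces II: universal estimates for almost flat arcs, arXiv:2208.10288.

[15] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan, The minimum latency problem, STOC 1994.

[16] C. Chekuri, A. Kumar, Maximum coverage problem with group budget constraints and applications, APPROX 2004.

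[17] J. Fakcharoenphol, C. Harrelson, S. Rao, The $k$-traveling repairmen problem, ACM Trans. Algorithms 3 (2007).

[18] S. Banerjee, H. Konishi, T. Sönmez, Core in a simple coalition formation game, Soc. Choice Welf. 18 (2001).
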